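\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Rationals vs Byzantines: Polynomial Penalties and a\\ Square-Root Law for Resilient Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the committee game of Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni. Among $n$ processes, $f$ are Byzantine, and a block needs $\nu$ votes, with $f<\nu<n-f$. Checking a block costs $c$, and an accepted invalid block costs each rational process $\kappa$. The known equilibrium with validity and termination needs $\kappa/c$ to be exponential in $n$ when $f$ and $\nu-f$ are proportional to $n$. That equilibrium is \emph{resilient}: as long as rational processes follow it, blocks are accepted iff they are valid, whatever the Byzantine processes do. Our \emph{first} contribution is a resilient Perfect Bayesian equilibrium of the same game for $\kappa\ge 4n^2c$, with essentially the same condition on the voting reward. Our \emph{second} contribution is the order of the smallest possible $\kappa$ when $n>3f$ and the reward may be set anywhere between the level assumed by those authors and $\kappa$. For resilient equilibria, pure or mixed, it is $\Theta\bigl(c\,n/\min\{f,\nu-f,\sqrt n\}\bigr)$. This is $\Theta(c\sqrt n)$ when $f$ and $\nu-f$ are at least $\sqrt n$.
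\end{abstract}

\section{Introduction}

In a consensus-based blockchain, a committee appends a block once enough of its members have voted for it. Members are meant to check the block before voting. Since checking is costly, a member who cares about profit would rather vote and leave the checking to others.

Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni \cite{ABPT19} model this situation as a game between rational and Byzantine processes. Their main result (Proposition 3 of \cite{ABPT19}) is an equilibrium in which blocks are accepted iff they are valid, by round $f+1$. In it, $\nu-f-1$ designated players vote without checking, so that one more careless vote may get an invalid block accepted. This threat is real only if none of the designated players is Byzantine, which is exponentially unlikely in a large committee. The cost $\kappa$ of an invalid block must be exponentially large to compensate.

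\paragraph{Our contribution.}
We show that the exponential cost is unnecessary, without changing the protocol, the rewards or the information of the players. Let $R$ be the reward, $c$ the cost of checking and $s$ the cost of sending a vote, with $\kappa>R>c>s$. Assume $1\le f<\nu<n-f$, as in \cite{ABPT19}, and set
\[
m=\min\{f,\ \nu-f,\ \sqrt n\}.
\]
All our equilibria are resilient and terminate by round $f+1$.
\begin{itemize}
\item If $R\ge s+\frac{n-1}{n-f-1}c$, an equilibrium exists as soon as $\kappa\ge4(n-f)(n-f+1)c$ (Proposition~\ref{p:small}). The condition on $R$ is that of \cite{ABPT19}, corrected for the fact that a player knows its own type.
\item If $R\ge16\,(n/m)\,c$, an equilibrium exists for every $\kappa>R$ (Proposition~\ref{p:large}).
\item If $n>3f$ and $R\ge s+\frac n{n-f}c$, every resilient Nash equilibrium, pure or mixed, needs $\kappa\ge nc/(300m)$ (Proposition~\ref{p:lower}).
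\end{itemize}
For example, take $n=302$, $f=100$ and $\nu=201$. The condition of \cite{ABPT19} requires $\kappa>10^{17}c$. Ours require $\kappa\ge164\,024\,c$ with a reward of $s+1.5c$, or just $\kappa>R=279c$.

The constructions use the number of votes received by rejected blocks. Byzantine processes can lower this number, but they cannot contribute more than $f$ to it. A high count therefore exposes a careless rational vote, and can be punished without giving Byzantine processes a way to trigger the punishment. Resilient equilibria that ignore the counts do need a cost exponential in $(f-1)(\nu-f-1)/n$ (Proposition~\ref{p:blind}).

\paragraph{Related work.}
The closest work is \cite{ABPT19} and its later versions. The conference version \cite{ABPT20} treats the adversaries as strategic. The journal version \cite{ABPT24} studies slashing and proposes a modification of the protocol. These papers obtain consensus by making voters pivotal. The paper \cite{ABPT21} compares reward schemes and considers trembling participants. Reynouard, Laraki and Gorelkina \cite{RLG24} study stationary equilibria of a similar game. They find that honest checking is almost never an equilibrium, and restore it with fines and deliberately invalid blocks. Wang, Yu and Fang \cite{WYF26} design a protocol that slashes signatures on invalid content. Halaburda, He and Li \cite{HHL21} analyse consensus among ambiguity-averse nodes. We know of no earlier polynomial bound on $\kappa$ for the game of \cite{ABPT19} with $f$ and $\nu-f$ proportional to $n$, and of no lower bound covering all its resilient equilibria.

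Several of our ingredients are known. The three modes of play in which nobody votes, everybody votes without checking, or checkers are pivotal all come from \cite{ABPT19}. Punishing a deviation by switching to a worse equilibrium is a classical device \cite{F71,BK85}, used for consensus with crash failures by Halpern and Vila\c{c}a \cite{HV20}. Resilience is in the spirit of the immunity of Abraham, Dolev, Gonen and Halpern \cite{ADGH06}. Our lower bound uses the indistinguishability method of distributed computing.

\section{Blockchain Consensus with Rational Players}

\subsection{System Model}

The committee is $\{1,\dots,n\}$ and communication is synchronous. The set $B$ of Byzantine players is a uniformly random subset of size $f$. The other players are rational, and each of them knows only its own type. Throughout,
\[
1\le f<\nu<n-f,\qquad N=n-f,\qquad d=\nu-f-1 .
\]
In particular $n\ge 2f+2$, so $N-1\ge n/2$.

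\subsection{Byzantine Consensus based Blockchain}

There are at most $n$ rounds, each with three stages. In round $t$, player $t$ proposes a valid or an invalid block. Each player then chooses whether to check it, and finally whether to vote for it. The number $V_t$ of votes is the \emph{tally}. If $V_t\ge\nu$, the block is accepted and the game ends.

\begin{definition}
A strategy profile of the rational players is \emph{resilient} if, for every $B$ and every behavior of the Byzantine players, the following holds with probability one: rational proposers propose valid blocks, and a proposed block is accepted iff it is valid.
\end{definition}

Resilience gives validity, and termination by round $f+1$, against any attack. An adversary whose aim is to break these properties thus gains nothing by changing its strategy. The profile of \cite{ABPT19} is resilient.

\subsection{Byzantine-Rational Game}

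\paragraph{Information sets.}
A rational player remembers its own actions and the results of its own checks. As in \cite{ABPT19}, it observes all past tallies, but not who voted.

\paragraph{Objective of rational players.}
Each check costs $c$ and each vote costs $s$; these are $c_{check}$ and $c_{send}$ in \cite{ABPT19}. Those who voted for the accepted block receive $R$. If that block is invalid, every rational player loses $\kappa$. We assume $\kappa>R>c>s>0$. Continuation gains exclude costs already paid, so they never exceed $R-s$.

\paragraph{Behavior of Byzantine players.}
Equilibria are defined against the strategy assumed in \cite{ABPT19}, which we call the \emph{standard attack}: propose invalid blocks, and vote for a block iff it is invalid.

\paragraph{Equilibrium concept.}
In a Perfect Bayesian equilibrium (PBE), each rational player's continuation strategy is optimal at each of its information sets. Our beliefs are moreover consistent in the sense of Kreps and Wilson \cite{KW82}: they are limits of Bayesian beliefs when all players, Byzantine ones included, tremble. We use the one-shot deviation principle \cite{HJS96}: in a finite game with perfect recall and consistent beliefs, a player's strategy is optimal at all its information sets iff no change at a single information set is profitable there. The lower bounds assume only Nash equilibrium.

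\section{Equilibria for Rational Players}

\subsection{The benchmark}

Let $f\ge2$, and let $q\le(1-d/n)^f$ be the probability that none of the $d$ designated voters of \cite{ABPT19} is Byzantine. In the notation of that paper, $\alpha(1)\ge n/(fq)$ and $\beta(1)\le1/q$. Its condition $\kappa>\alpha(1)c-\beta(1)s$ therefore implies
\begin{equation}\label{e:old}
\kappa>c/q\ge c\,(1-d/n)^{-f}\ge c\,e^{fd/n}.
\end{equation}

Two remarks help to compare this with our results. First, the calculation in \cite{ABPT19} does not condition on tallies. If $d\ge1$ and a designated voter is Byzantine, a rejection in round 1 has a tally below $\nu-1$. A checker who sees this knows that it is not pivotal in round 2, and profits from not checking. So \eqref{e:old} should be read as a condition for players who ignore tallies.

Second, a rational player other than the first proposer assigns probability $f/(n-1)$, rather than $f/n$, to that proposer being Byzantine. The reward condition $R\ge s+\frac n{n-f}c$ of \cite{ABPT19} then becomes $R\ge s+\frac{n-1}{n-f-1}c$.

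\subsection{Strategies that use the tally}

Fix integers $0\le b\le f-1$ and $0\le k\le d$ such that $2(b+1)\le N$, and such that either $b=0$ or $k=b+2$. Set $\tau=f-b$ and $W=\{\tau+1,\dots,\tau+k\}$. To \emph{check} will mean to check and then vote iff the block is valid. To \emph{vote blindly} will mean to vote without checking.

Play starts in \emph{normal mode}. In this mode a rational proposer proposes a valid block and votes blindly for it. The other rational players act as follows.
\begin{itemize}
\item In rounds $t<\tau$, they check.
\item In round $\tau$, the \emph{poll}, those in $W$ vote blindly and the others check. If the block is rejected, set $a=\min\{b,\ f+k-V_\tau\}$.
\item In rounds $\tau+1,\dots,\tau+a$, they check.
\item In round $\tau+a+1$, they vote blindly.
\end{itemize}
A rejection in normal mode raises an \emph{alarm} in three cases: it occurs in round $\tau+a+1$; it occurs in the poll and $V_\tau\notin[k-b,f+k]$; or it occurs in another round $t$ and $V_t>f$. An alarm ends normal mode and starts one of two punishments.
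\begin{itemize}
\item \emph{Silence.} In all remaining rounds, rational proposers propose valid blocks, and no rational player checks or votes.
\item \emph{Lottery.} This is used only when $b=0$, for an alarm in a round $t<f$. Such an alarm is possible only if $f\ge2$ and $\nu\ge f+2$. Player $t+1$, if rational, proposes a valid or an invalid block with probability $1/2$ each. Set $u=t+2$ if $V_{t+1}\ge2$, and $u=t+3$ otherwise; note that $u\le f+2\le n$. In round $u$ all rational players vote blindly. All other actions are as in silence.
\end{itemize}

We prescribe these actions only at \emph{regular} information sets. Call a player \emph{compliant} if it has always acted as prescribed, has not proposed in an earlier round, and has never seen a valid block rejected. In normal mode, the regular sets are those of compliant players. After an alarm, all sets are regular except possibly the random proposal of the lottery. That one is regular iff its owner is compliant and $V_t=f+1$.

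\begin{lemma}\label{l:res}
Any profile that agrees with the prescription at regular sets is resilient. When rational players follow it, they remain compliant and no alarm is raised, whatever the Byzantine players do.
\end{lemma}

\begin{proof}
We use induction on the round. A valid block receives at least $N>\nu$ votes and is accepted. Hence all earlier proposers were Byzantine and all earlier blocks were invalid.

An invalid block in a round where all check receives at most $f$ votes, so it is rejected without alarm. If the block of the poll is invalid, then $\{1,\dots,\tau\}\subseteq B$, so $j=|B\cap W|\le b$. Its tally satisfies
\[
k-b\le k-j\le V_\tau\le f+k-j\le\nu-1 .
\]
It is therefore rejected without alarm, and $j\le a$.

Suppose that round $\tau+a+1$ is reached. If $a=b$, then $f$ Byzantine players have already proposed. If $a<b$, the players $\tau+1,\dots,\tau+a$ exhaust $B\cap W$, and $\tau+a+1\in W$. In both cases the proposer is rational, so its block is valid.
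\end{proof}

The next lemma fills in the remaining information sets and identifies the beliefs. The idea is that a low tally is attributed to missing Byzantine votes.

\begin{lemma}\label{l:bel}
The prescription extends to a full profile with consistent beliefs, such that no one-shot deviation is profitable at a non-regular set, and the following hold.
\begin{enumerate}
\item[(i)] At the start of a normal round $t$, a compliant player $i$ believes that all rational players are compliant. It believes that $B$ is uniform among the sets with $\{1,\dots,t-1\}\subseteq B$, $i\notin B$ and, if $t>\tau$, $|B\cap W|=a$.
\item[(ii)] At a regular random proposal, player $t+1$ believes that $B$ is uniform among the sets that contain $\{1,\dots,t\}$ and not $t+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the stages $\ell=1,\dots,3n$, and let $M=nf+1$. For small $\varepsilon>0$, let each Byzantine vote for an invalid block be \emph{omitted} with probability $\varepsilon$. Call a \emph{mistake} any other departure from the standard attack, or any departure from the prescription at a regular set. Let each mistake at stage $\ell$ have probability $\varepsilon^{M(3n+1-\ell)}$. All these events are independent.

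Treat the resulting moves as chance moves. Give each non-regular set to a separate agent, who has the payoff of its owner and must put probability at least $\varepsilon$ on each action. This finite game has a Nash equilibrium. Every information set is reached with positive probability, so each agent is optimizing, within its constraint, under Bayesian beliefs. Take a convergent subsequence of strategies and beliefs as $\varepsilon\to0$. The limit is consistent and admits no profitable one-shot deviation at a non-regular set.

(i) A run has fewer than $M$ omissions. So histories with a mistake are negligible whenever the observations can be explained without one. In an explanation without mistakes, all rational players are compliant and all past proposers are Byzantine, by Lemma~\ref{l:res}.

Outside the poll, a tally $V\le f$ is explained by $f-V$ omissions, whatever $B$ is. In the poll, a set with $|B\cap W|=j$ requires $f+k-j-V_\tau$ omissions, where $0\le j\le b$. This number must lie in $[0,f]$. Its least admissible value is attained exactly at $j=a$.

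Sets with $j=a$ and the other stated properties exist. This is clear for $b=0$. For $b\ge1$, we have $t-1-\tau\le a\le b$, the set $W\setminus\{i\}$ has at least $b+1$ members, and at least $N-3\ge b$ players other than $i$ come after $W$. All these sets have the same likelihood, which proves (i).

(ii) An alarm requires a mistake. The most likely explanations have a single mistake, at the latest possible stage, which is the voting stage of round $t$. The mistake is then a vote for the invalid block by one of the $N-1$ other rational players. Its likelihood is the same for every admissible $B$.
\end{proof}

We can now reduce the equilibrium conditions to two inequalities. Consider a compliant player $i\ne t$ who is about to decide whether to check, in a normal round $t$ other than $\tau+a+1$. Let $p$ be the probability that the block is invalid. Let $\Lambda$ be the expected number of remaining rounds, the current one included. If $i$ is asked to check, call $D$ a \emph{deterrent} if the following holds: given that the block is invalid, voting for it yields at most $R-s-D$ in expectation, whatever $i$ does afterwards.

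If $\lambda$ Byzantine and $g$ rational players are in uniformly random order, the expected number of Byzantine players before the first rational one is $\lambda/(g+1)$. By Lemma~\ref{l:bel}, for $t\le\tau$ we thus have
\begin{equation}\label{e:p}
p=p_t:=\frac{f-t+1}{n-t}\le\frac f{n-1}<\frac12,\qquad \Lambda\le1+\frac{f-t+1}N\le2 .
\end{equation}
The sequence $p_t$ is decreasing.

\begin{lemma}\label{l:inc}
Suppose that at each such information set
\begin{equation}\label{e:c1}
(1-p)(R-s)\ge c,
\end{equation}
and that, if the player is asked to check, there is a deterrent $D$ with
\begin{equation}\label{e:c2}
pD\ge\Lambda c .
\end{equation}
Then the profile of Lemma~\ref{l:bel} is a PBE.
\end{lemma}

\begin{proof}
By the one-shot deviation principle, only the regular sets remain to be examined. We proceed in four steps.
\begin{enumerate}
\item \emph{Punishments.} In a round where no other rational player votes, a lone vote cannot get a valid block accepted. It can get an invalid block accepted only if $\nu=f+1$. The punishment is then silence, which yields $0>R-s-\kappa$. A lone vote cannot change $u$ either, because it leaves $V_{t+1}$ at most $1$ for a valid block and at least $f\ge2$ for an invalid one.

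In round $u$, the other $N-1\ge\nu$ rational players get the block accepted in any case. It is then optimal to vote and, as proposer, to propose a valid block. None of this depends on beliefs, so checking has no value.

At a regular random proposal, players $t+2$ and $t+3$ are equally likely to be Byzantine by Lemma~\ref{l:bel}(ii), so the proposer is indifferent. The remaining proposals do not affect the outcome.

\item \emph{Players who obtain the maximum.} In normal mode, the prescription gives $R-s$ to a proposer, to every player in round $\tau+a+1$, and to a checker who has found the block valid. No deviation gives more.

\item \emph{Checkers.} We use backward induction on the round. Write the prescribed gain as $R-s-L$. Each round adds at most $c$ to $L$, so $L\le\Lambda c$. Also $L=c+pL'$, where $R-s-L'$ is the expected gain after finding the block invalid and not voting. By induction, no continuation after that point gives more than $R-s-L'$.

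By \eqref{e:c2}, $pD\ge L$, and hence $D\ge L'$. So voting for a block found to be invalid is not profitable. Voting blindly yields at most $R-s-pD\le R-s-L$.

Suppose that the player neither checks nor votes. If the block is valid, it is accepted and the player gets $0$. If it is invalid, the player learns this from the rejection, and faces the same situation as if it had checked. Its gain is at most $p(R-s-L')$, which is at most $R-s-L$ by \eqref{e:c1}.

\item \emph{Members of $W$ in the poll.} By \eqref{e:p}, both $p$ and $\Lambda-1$ are at most $(b+1)/N\le1/2$. The prescribed gain is $R-s-L$ with $L\le ps+(\Lambda-1)c\le c$. Checking yields at most $R-s-c$. Neither checking nor voting yields at most $p(R-s)$, which is at most $R-s-c$ by \eqref{e:c1}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Equilibrium when the reward is small}

\begin{proposition}\label{p:small}
If
\[
R\ge s+\frac{n-1}{n-f-1}\,c\qquad\text{and}\qquad\kappa\ge4(n-f)(n-f+1)\,c,
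\]
there exists a resilient PBE. Moreover, for every $B$, when the rational players follow it, the standard attack minimizes the realized gain of each of them among all Byzantine behaviors.
\end{proposition}

Before round $f$, a careless vote for an invalid block is always detected, and the lottery then accepts an unchecked block. The punishment is random because a rational player who knew that its own block would be selected would not fear it. In round $f$, an invalid block means that all Byzantine players have been located, so the checkers can be made pivotal with certainty.

The bound is below \eqref{e:old} whenever $fd\ge3n\ln n$. The last assertion verifies, for this equilibrium and as long as rational players follow it, the conjecture of \cite{ABPT19} that the standard attack is optimal.

\begin{proof}
Take $b=0$ and $k=d$, so that $\tau=f$ and $a=0$. Use the lottery after an alarm in a round $t<f$, and silence after any other alarm. Resilience follows from Lemma~\ref{l:res}. Condition \eqref{e:c1} follows from \eqref{e:p} and the assumption on $R$. We verify \eqref{e:c2}.

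In round $f$, an invalid block means that $B=\{1,\dots,f\}$. The block then receives $f+d=\nu-1$ votes, and one more gets it accepted. So $D=\kappa$ is a deterrent, and $p_fD=\kappa/N\ge2c$.

Let $t<f$, and suppose that checker $i$ votes for an invalid block. We claim that an invalid block is accepted with probability at least $p_{t+1}/4$, whatever $i$ does next. If $\nu=f+1$, this happens at once. Otherwise $V_t=f+1$ and the lottery starts. Player $i$ cannot prevent the block of round $u$ from being accepted.
\begin{itemize}
\item If $i=t+1$, then either choice of $u$ is Byzantine with probability $p_{t+1}$.
\item If $i\ne t+1$, pick $v\in\{t+2,t+3\}\setminus\{i\}$. The probability that $v$ is Byzantine and $t+1$ is rational is $p_{t+1}\frac{N-1}{n-t-2}\ge p_{t+1}/2$. In that event the random proposal is regular, and $u=v$ with probability $1/2$.
\end{itemize}
Hence $D=\kappa p_{t+1}/4$ is a deterrent, and
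\[
p_tD\ge\frac\kappa4\,p_{f-1}p_f=\frac{\kappa}{2N(N+1)}\ge2c\ge\Lambda c .
\]
Lemma~\ref{l:inc} applies.

Finally, fix $B$. By Lemma~\ref{l:res}, under any attack each rational player receives $R$ and avoids $\kappa$. Since $a=0$, its costs depend only on the round of acceptance, and they are nondecreasing in that round. That round is at most the index of the first rational player, with equality under the standard attack.
\end{proof}

\subsection{Equilibrium when the reward is large}

\begin{proposition}\label{p:large}
If $R\ge16\,(n/m)\,c$, there exists a resilient PBE for every $\kappa>R$.
\end{proposition}

Here the punishment is silence, which costs the reward. It works as long as the block is sufficiently likely to be invalid. Without a poll, this probability falls to about $1/n$ by round $f$. The poll, held when $b$ Byzantine players remain, keeps it of order at least $1/b$ from then on. Before the poll it is of order at least $b/n$. The two constraints balance at $b\approx\sqrt n$.

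\begin{proof}
Take
\[
b=\max\bigl\{0,\ \min\{f-1,\ \nu-f-3,\ \lfloor\sqrt n/2\rfloor-1\}\bigr\},
\]
with $k=b+2$ if $b\ge1$ and $k=0$ otherwise. Then $k\le d$. If $b\ge1$, we also have $n\ge16$ and
\[
2(b+1)\le\sqrt n\le N,\qquad k\le\sqrt n,\qquad bk\le n/4\le N/2 .
\]
If $b=0$, then $2(b+1)\le N$ because $N>\nu\ge2$. Moreover $b+1\ge m/4$. This is trivial if $m\le4$. Otherwise it follows from $f\ge m$, $\nu-f-2\ge m/2$ and $\lfloor\sqrt n/2\rfloor\ge\sqrt n/4$.

Use silence after every alarm. Resilience follows from Lemma~\ref{l:res}. A vote for an invalid block that causes an alarm or an acceptance yields at most $-s$. If this happens with probability at least $\rho$, then $D=\rho R$ is a deterrent. We distinguish two periods.
\begin{enumerate}
\item \emph{Rounds $t\le\tau$.} If nobody in $W$ is asked to vote blindly in the round, we can take $\rho=1$. In a poll with $b\ge1$, the extra vote gives a tally of $f+k+1$ whenever $B\cap W=\emptyset$. By a union bound, this event has probability at least
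\[
1-\frac{bk}{n-\tau-1}\ge1-\frac{bk}N\ge\frac12 .
\]
So $D=R/2$ is always a deterrent. Since $p\ge p_\tau\ge(b+1)/n\ge m/(4n)$, we get $pD\ge2c\ge\Lambda c$. Condition \eqref{e:c1} holds because $p<1/2$ and $R\ge16c$.

\item \emph{Rounds $\tau<t\le\tau+a$.} Here $\rho=1$. By Lemma~\ref{l:bel}, the members of $W\setminus\{i\}$ who have not proposed in an earlier round consist of $\lambda\ge1$ Byzantine players and $g\ge k-a-1\ge1$ rational players, in uniformly random order. We have $\lambda+g\le k$, $p=\lambda/(\lambda+g)$ and $\Lambda\le1+\lambda/(g+1)$. Therefore
\[
1-p\ge\frac1k,\qquad\frac\Lambda p\le(\lambda+g)\Bigl(\frac1\lambda+\frac1{g+1}\Bigr)\le\frac{3k}2 .
\]
Since $R\ge16\sqrt n\,c\ge16kc$, both \eqref{e:c1} and \eqref{e:c2} hold.
\end{enumerate}
Lemma~\ref{l:inc} applies.
\end{proof}

\subsection{No resilient equilibrium when $\kappa$ is small}

One might hope to do better with larger polls, repeated polls or randomization. We now show that, for $n>3f$, these can improve on Proposition~\ref{p:large} by at most a constant factor.

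\begin{proposition}\label{p:lower}
Let $n>3f$ and $R\ge s+\frac n{n-f}c$. If a resilient Nash equilibrium exists, in pure or mixed strategies, then
\[
\kappa\ge\frac{n}{300\,m}\,c .
\]
\end{proposition}

We follow the history in which every tally equals $f$. Along it, every blind voter turns out to be Byzantine. At some point the poll must be about as large as the number $a$ of Byzantine players not yet located. If $a$ is small, the block is rarely invalid. If $a$ is large, the poll almost surely contains a Byzantine player, and a careless voter can hide behind it. A careless vote is thus harmful with probability $O\bigl(\frac an e^{-a^2/n}\bigr)=O(1/\sqrt n)$.

\begin{proof}
Put $x=n/m$ and suppose that $\kappa<xc/300$. Since $\kappa>c$, we have $x>300$. Let $Q=\lfloor x/60\rfloor\ge5$, so that $3^{Q+1}\ge60(Q+1)>x$.

Write each player's strategy as a distribution over pure strategies, with support $\Sigma_i$. Every element of $\Sigma_i$ is a best response, and every profile in $\prod_i\Sigma_i$ is resilient. In a run of such a profile, all rejected blocks are invalid. The behavior of a pure strategy in a round is therefore determined by the past tallies and, if it checks, by the validity of the current block.

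Let $h_t$ be the history of $t-1$ rejections, all with tally $f$. We construct sets $K_t\supseteq\{1,\dots,t-1\}$, starting from $K_1=\emptyset$, with three properties:
\begin{enumerate}
\item[(A)] $a:=f-|K_t|\ge1$.
\item[(B)] For $i\notin K_t$, no strategy in $\Sigma_i$ votes for an invalid block at any of $h_1,\dots,h_{t-1}$.
\item[(C)] Under the standard attack and any profile in $\prod_i\Sigma_i$, the history $h_t$ occurs iff $K_t\subseteq B$.
\end{enumerate}
In this proof $a$ has the meaning given in (A). Suppose that $K_t$ has been constructed, and let $U$ be its complement. Given $h_t$ and that $i\in U$ is rational, $B\setminus K_t$ is a uniform $a$-subset of $U\setminus\{i\}$, independent of the pure strategies drawn. We proceed in five steps.

\begin{enumerate}
\item \emph{Some player in $U\setminus\{t\}$ has a support strategy that checks at $h_t$, and $t\in U$.}

Suppose that no such player exists. Fix a support profile and a set $B\supseteq K_t\cup\{t\}$. At $h_t$ no rational player checks. The invalid block is rejected, so at most $d$ rational players vote.

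Now make $t$ rational, and make some player outside $B$ Byzantine instead. By (B), only $t$ among the rational players might vote before round $t$. The Byzantine players can thus reproduce $h_t$ by casting $f$ or $f-1$ votes in each round. If they abstain in round $t$, the valid block of $t$ receives at most $d+1<\nu$ votes. This contradicts resilience.

If $t\in K_t$, the checker already knows that the block is invalid, and could save $c$ by not checking. Hence $t\in U$.

\item \emph{A deviation.} Fix $i\in U\setminus\{t\}$, and condition on $h_t$ and on $i$ being rational. The block is invalid with probability
\[
p=\frac a{N+a-1}\le\min\Bigl\{\frac f{n-1},\ \frac aN\Bigr\}\le\min\Bigl\{\frac13,\ \frac{3a}{2n}\Bigr\}.
\]
A support strategy that checks at $h_t$ earns at most $R-s-c$. One that neither checks nor votes earns at most $p(R-s)$, since a valid block is accepted without it. The reward condition gives
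\[
(1-p)(R-s)\ge\frac{N-1}{n-1}\cdot\frac nN\,c=\Bigl(1-\frac f{N(n-1)}\Bigr)c>\frac56c .
\]
So every support strategy that does not vote blindly at $h_t$ earns less than $R-s-\frac56c$.

Consider the following deviation. Player $i$ votes blindly at $h_t$. In a later round, it does nothing if the proposer is in $K_t$. If it is the proposer, it proposes a valid block and votes for it. Otherwise it checks, and votes iff the block is valid. It stops checking and voting for good after its second vote, or when it would need more than $Q$ checks.

Let $T$ be the smallest index of a rational player, and let $X$ be the number of members of $U$ before $T$. Then $\Pr(X\ge\ell)\le p^\ell\le3^{-\ell}$. Hence $E[X]\le1/2$ and $\Pr(X>Q)<1/x$.

Call the run \emph{good} if all blocks before round $T$ are rejected, and block $T$ is valid and is accepted with the vote of $i$. If $X=0$, the run is good. A good run yields at least $R-s-s\mathbf 1_{X\ge1}-cX$, and every run yields at least $-\kappa-2s-Qc$. As $R<\kappa$, the deviation earns at least
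\[
R-s-\frac c3-\frac c2-(2\kappa+Qc)\Pr(\text{not good}).
\]
This bound carries some slack relative to a checker, who earns at most $R-s-c$. Indeed, if $\Pr(\text{not good})\le7/x$, the last term is at most $7\bigl(\frac1{150}+\frac1{60}\bigr)c<\frac c6$. We obtain two conclusions.
\begin{enumerate}
\item If $\Pr(\text{not good})\le7/x$, the deviation beats every support strategy that checks at $h_t$.
\item Consider the same deviation without the cap $Q$. If all its runs are good, it earns at least $R-s-\frac56c$. It then beats every support strategy that does not vote blindly at $h_t$.
\end{enumerate}

\item \emph{Voting for an invalid block at $h_t$ is deterministic.} Let $S$ be the set of players in $U\setminus\{t\}$ that have a support strategy voting for an invalid block at $h_t$. Let $i\in S$ use the deviation without the cap, and suppose that $X\ge1$.

Compare this run with a second one, with the same $B$, in which $i$ uses such a support strategy. The two runs have the same tallies through round $t$. In later rounds before $T$, the deviator does not vote, while the support strategy might. In the second run, let the Byzantine players omit one vote whenever it does. Inductively, the other rational players make the same observations and take the same actions in both runs.

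By resilience, in the second run the blocks before $T$ are rejected, and block $T$ is valid and is accepted without Byzantine votes. In the deviating run, block $T$ receives at least as many votes. So every run is good. By step 2(b), every support strategy of every member of $S$ votes blindly at $h_t$.

It follows that, under the standard attack, an invalid block at $h_t$ has tally $f+|S\setminus B|$. We can choose $B\supseteq K_t\cup\{t\}$ with $|S\setminus B|=\min\{|S|,N\}$. Resilience then gives $|S|\le d$.

\item \emph{The induction stops at a large poll.} If $|S|\le a-2$, set $K_{t+1}=K_t\cup\{t\}\cup S$. By step 3, properties (A)--(C) hold for $t+1$. Since $a$ decreases, we eventually reach a round with $|S|\ge a-1$. In that round $a\le\min\{f,\nu-f\}$. Let $i$ be the player given by step 1 there. By step 3, $i\notin S$.

\item \emph{Player $i$ gains by deviating.} Let $i$ use the deviation with the cap. We first show that the run is good if $1\le X\le Q$ and some $z\in S\cap B$ satisfies $z>T$.

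Compare it with a second run whose Byzantine set is $(B\setminus\{z\})\cup\{i\}$, and in which $z$ uses a support strategy. All proposers before $T$ are still Byzantine; let them propose invalid blocks. By (B), $f$ Byzantine votes per round reproduce $h_t$. In round $t$, the blind vote of $z$ replaces that of $i$, so $f$ Byzantine votes again give the same tally. In later rounds before $T$, the Byzantine players cast $f$ or $f-1$ votes to offset the action of $z$. In round $T$ they abstain, and if $T=i$ they propose a valid block.

The players who are rational in both runs act identically in them. By resilience, in the second run the blocks before $T$ are rejected, and block $T$ is valid and accepted. In the deviating run, the vote of $i$ makes up for a possible vote of $z$. So that run is good.

It remains to bound the probability $\delta$ that $t\in B$ and no such $z$ exists. List $U\setminus\{i\}$ as $t=u_1<u_2<\cdots$, and let $Y$ be the number of Byzantine players at the head of the list. Then $T\le u_{Y+1}$ and $\Pr(Y=\ell)\le p\,3^{1-\ell}$ for $\ell\ge1$.

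Given $Y=\ell$, the other $a-\ell$ Byzantine players are uniformly placed among $u_{\ell+2},u_{\ell+3},\dots$. At least $a-1-\ell$ of these positions belong to $S$. The probability that they miss $S$ is at most
\[
e^{-(a-\ell)(a-\ell-1)/n}\le e^{-a^2/n}\,e^{(2\ell+1)/3},
\]
where we used $a<n/3$. Summing over $\ell\ge1$ gives
\[
\delta\le p\,e^{-a^2/n}\,\frac{e}{1-e^{2/3}/3}\le12\,\frac an\,e^{-a^2/n}\le\frac6{\sqrt n},
\]
since $ye^{-y^2}\le1/2$ for all $y$. We also have $\delta\le p\le\frac32\min\{f,\nu-f\}/n$. Thus $\delta\le6/x$, and
\[
\Pr(\text{not good})\le\delta+\Pr(X>Q)\le7/x .
\]
By step 2(a), the deviation beats the support strategy of $i$ that checks at $h_t$. That history has positive probability, so this contradicts equilibrium.\qedhere
\end{enumerate}
\end{proof}

Propositions~\ref{p:large} and~\ref{p:lower} together determine the threshold.

\begin{corollary}
Let $n>3f$. Let $\kappa^*$ be the infimum of the costs $\kappa$ for which a resilient PBE exists for some reward $R$ with $s+\frac n{n-f}c\le R<\kappa$. Then
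\[
\frac1{300}\cdot\frac{n\,c}{\min\{f,\nu-f,\sqrt n\}}\ \le\ \kappa^*\ \le\ 16\cdot\frac{n\,c}{\min\{f,\nu-f,\sqrt n\}} .
\]
\end{corollary}

Finally, the use of tallies cannot be avoided.

\begin{proposition}\label{p:blind}
If the strategies of a resilient Nash equilibrium do not depend on past tallies, then $\kappa\ge c\,e^{d(f-1)/n}$.
\end{proposition}

\begin{proof}
Step 1 above, for $t=1$, uses neither $n>3f$ nor the reward condition. It gives a player $i\ne1$ with a support strategy that checks in round 1. This strategy does not vote for an invalid block, since otherwise voting blindly would save $c$ at no loss. Let $S$ be the set of players other than $1$ and $i$ who may vote for an invalid block in round 1. Resilience gives $|S|\le d$.

Let $i$ vote blindly in round 1 and, after a rejection, continue as if it had found the block invalid. It saves $c$. It loses nothing if the block is valid, $s$ if the block is invalid and rejected, and at most $\kappa$ if the block is invalid and accepted. The last case requires $|S|=d$ and $S\cap B=\emptyset$. Given that the block is invalid, this has probability at most $q=e^{-d(f-1)/n}$. Equilibrium thus requires $c\le ps+pq\kappa$, with $p=f/(n-1)<1/2$. Hence $q\kappa\ge c$.
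\end{proof}

\section{Conclusion and Future Work}

When players react to the tallies of rejected blocks, resilient consensus can be sustained with a cost of invalid blocks that is polynomial in the committee size. For $n>3f$ and a freely chosen reward, the order of the smallest such cost is $c\,n/\min\{f,\nu-f,\sqrt n\}$.

Some questions remain. When the reward is only of order $c$, our bounds leave a gap between $cn/m$ and $cn^2$. Proposition~\ref{p:lower} does not cover $n\le3f$, nor equilibria that reach consensus only against the standard attack. Like the equilibrium of \cite{ABPT19}, ours assume that $f$ is known exactly. They also react severely to a single careless vote, so a version that tolerates occasional errors by rational players would be useful.

\end{document}
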